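\documentclass{article}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}

\theoremstyle{remark}
\newtheorem*{example}{Example (TDC)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptions*}{Assumptions}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\title{Exact and Most Powerful FDR Control via Competition:\\ how much of the +1 can be recovered?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff+ and target-decoy competition add 1 to the number of decoy wins. We give a randomized procedure that keeps all of their discoveries and spends the FDR budget they leave unused. In a broad class of models, no competition procedure with finite-sample FDR control beats it by more than $o(1)$ expected discoveries. Roughly a third to a half of the discoveries lost to the +1 are recovered, and the rest cannot be.
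\end{abstract}

\section{Introduction}

Given null hypotheses $H_1,\dots,H_n$, a multiple testing procedure reports a list $R\subseteq[n]=\{1,\dots,n\}$ of discoveries. If $N$ is the set of true nulls, its false discovery rate \cite{bh} is
\[
\FDR(R)=E\Big(\frac{|R\cap N|}{|R|\vee1}\Big),
\]
and we want a long list subject to $\FDR\le\alpha$ for a given $\alpha\in(0,1)$.

In competition-based testing the hypotheses are ranked, and each carries a label: $x_j=1$ for a target win and $x_j=0$ for a decoy win. For a known $c\in(0,1)$,
\begin{equation}\label{null}
P(x_j=1\mid x_i,\ i\ne j)\le c\qquad\text{for every }j\in N.
\end{equation}
Let $T_k$ and $D_k$ count the target and decoy wins in $[k]$, let $\rho=\frac{1-c}{c}\alpha$, and put
\[
K_t=\max\Big\{k\in[n]:\frac{D_k+t}{T_k\vee1}\le\rho\Big\},\qquad R_t=\{j\le K_t:x_j=1\},
\]
with $\max\emptyset=0$. The list $R_1$ is Selective SeqStep+ (SSS+), for which Barber and Cand\`es proved FDR control \cite{bar}. With $c=1/2$ it is the last step of knockoff+ and of target-decoy competition (TDC) in mass spectrometry \cite{elias,he}. The uncorrected list $R_0$ contains $R_1$ but does not control the FDR.

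Rajchert and Keich \cite{rk}, building on He et al.\ \cite{he}, asked whether the +1 is needed when $\alpha$ and $c$ are fixed. For $c\le1/2$ and $\rho=1/b$ with an integer $b\ge2$, they showed that each $t<1$ either leaves the list unchanged or loses FDR control. Their counterexample spaces the true nulls periodically, so that the cutoff always falls where the estimate has no slack.

That result concerns the family $R_t$, and other procedures can do better. Although e-closure \cite{closure} gave knockoff+ no additional discoveries, Ramdas \cite{anchor} recently constructed an anchored version of SSS+ that contains $R_1$ and sometimes enlarges it. He makes no claim that it is admissible or optimal. Power analyses such as \cite{lei} cannot decide the matter, because they have errors of size $o(n)$, whereas the +1 costs $O(1)$ discoveries. So the question behind \cite{rk} has remained open: among all procedures, how much of the cost of the +1 is the price of finite-sample FDR control, and which procedure pays only that price?

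Our answer has three parts. First, we construct a procedure, SSS$^*$, whose list lies between $R_1$ and $R_0$ and which controls the FDR. When all false nulls are target wins and the null probability is exactly $c$, we find its FDR exactly: it is $\alpha$, apart from a boundary term. Second, under smoothness and concavity assumptions, SSS$^*$ is most powerful to within $o(1)$ expected discoveries, even against valid procedures designed for the true model. We compute the fraction of the cost of the +1 that it recovers. For TDC with $\alpha=1/b$ this lies between $(1-\alpha)/3$ and $(1-\alpha)/2$. Third, when the false nulls are few, SSS$^*$ is asymptotically admissible. We also show that the optimal power in the second part can be reached without randomization.

We borrow several tools. The label flip in Lemma \ref{flip} is the leave-one-out argument of \cite{bcs}, also used in \cite{xw}. Uniform improvement through randomization appears in \cite{xr}. Bai and Ramdas \cite{bai} draw a rejection set from per-hypothesis budgets to improve e-BH, and they redistribute unused leave-one-out budget in conformal risk control. Our upper bound follows the classical method of least favorable distributions \cite{lr}.

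\section{An Exact Procedure}

A \emph{procedure} maps the labels $x$, and possibly independent auxiliary randomness, to a set of target wins. It may depend on anything we condition on, such as the scores behind the ranking. In a \emph{basic configuration} the true null labels are i.i.d.\ Bernoulli$(c)$ and every false null is a target win, as in the construction of \cite{rk}. We call a procedure \emph{valid} if $\FDR\le\alpha$ in every basic configuration. This asks less than control under \eqref{null}, so our upper bounds cover a larger class of competitors.

\subsection{The Construction}

SSS$^*$ distributes at most one unit of weight among the target wins, starting from the bottom of the ranking. Decoy wins get $w_k^*=0$. For a target win $k$, taken in decreasing order, set
\begin{equation}\label{rec}
\lambda_k=\frac{1-\sum_{j>k}w_j^*}{T_k},\qquad
w_k^*=\min\big\{\lambda_k,\ (\rho-D_k\lambda_k)^+\big\}.
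\end{equation}
Thus $\lambda_k$ is an even share of the weight still available. Then draw one uniform variable $\xi$ on $(0,1)$ and report
\[
R_*=\{j:\xi\le\pi_j\},\qquad \pi_j=\sum_{i=1}^n\min\{w_i^*,w_j^*\}.
\]
The computation takes one pass and one sort.

\begin{example}
Let $c=1/2$ and $\alpha=0.1$. Suppose the ranking begins with 15 target wins, a decoy win and another target win, and that only decoy wins follow. SSS+ reports the first 15. Here $w^*_{17}=1/10-1/16=3/80$, so SSS$^*$ also reports $H_{17}$ with probability $0.6$. If instead the only target wins are the first $m<10$ hypotheses, SSS+ reports nothing, while SSS$^*$ reports all $m$ with probability $m/10$.
\end{example}

\begin{theorem}\label{exact}
For every $n$ and all $\alpha,c\in(0,1)$:
\begin{enumerate}
\item $R_1\subseteq R_*\subseteq R_0$.
\item Under \eqref{null}, $\FDR(R_*)\le\alpha$.
\item In every basic configuration,
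\[
\FDR(R_*)=E\min\Big\{\alpha,\ \frac{c}{1-c}\cdot\frac{D_n}{T_n+1}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
In a basic configuration, $\FDR(R_*)$ depends on the number of true nulls but not on their positions. If $(1-c)|N|\ge\frac{\rho}{1+\rho}(n+1)+\epsilon n$ with $\epsilon>0$, then $\alpha(1-e^{-2\epsilon^2n})\le\FDR(R_*)\le\alpha$.
\end{corollary}

\begin{proof}[Proof of Corollary]
Here $D_n=n-T_n$ is binomial$(|N|,1-c)$, and the minimum equals $\alpha$ when $D_n\ge\rho(n+1)/(1+\rho)$. Apply Hoeffding's inequality.
\end{proof}

For any procedure $R$ define
\[
w_j(x)=E\Big(\frac{1_{j\in R}}{|R|\vee1}\,\Big|\,x\Big),\qquad
B_R(x)=\sum_{j:\,x_j=0}w_j(x^j),
\]
where $x^j$ is $x$ with its $j$th label set to 1. The theorem rests on three short lemmas.

\begin{lemma}\label{flip}
\begin{enumerate}[(a)]
\item Under \eqref{null}, $\FDR(R)\le\frac{c}{1-c}E(B_R)$, with equality in basic configurations.
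\item Suppose the labels are independent, with odds $\ell_j=P(x_j=0)/P(x_j=1)\le(1-c)/c$. Let $\bar\ell(R)$ be the average of $\ell_j$ over $R$, with $\bar\ell(\emptyset)=0$. Then $E\bar\ell(R)=E(B_R)$, and this is at most $\rho$ if $R$ is valid.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w_j(x)=x_jw_j(x^j)$, and $w_j(x^j)$ does not depend on $x_j$. For $j\in N$, \eqref{null} therefore gives
\begin{equation}\label{flipeq}
E[w_j(x)]\le\frac{c}{1-c}E[(1-x_j)w_j(x^j)].
\end{equation}
Sum over $N$. In a basic configuration \eqref{flipeq} is an equality and all decoy wins lie in $N$. This proves (a). In (b), similarly, $\ell_jE[w_j(x)]=E[(1-x_j)w_j(x^j)]$, and we sum over all $j$. The law in (b) is a mixture of basic configurations: put each $j$ in $N$ independently with probability $P(x_j=0)/(1-c)$. By (a), a valid $R$ has $E(B_R)\le\rho$ in each of them.
\end{proof}

Define $\lambda_k$ by \eqref{rec} for every $k$ with $T_k\ge1$, and call such a $k$ \emph{safe} if $(D_k+1)\lambda_k\le\rho$.

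\begin{lemma}\label{safe}
The $\lambda_k$ are positive and nonincreasing in $k$, and the weights $w_j(x)$ of $R_*$ are the $w^*_j$. If $k$ is safe, then $\lambda_j=\lambda_k$ for all $j\le k$ with $T_j\ge1$, and every target win $j\le k$ has $w_j^*=\lambda_k$ and $\pi_j=1$.
\end{lemma}

\begin{proof}
Since $w^*_k\le x_k\lambda_k$, we have $1-\sum_{j\ge k}w_j^*\ge\lambda_kT_{k-1}$. This gives positivity, monotonicity and $\sum_jw_j^*\le1$. If $k$ is safe, then $w^*_k=x_k\lambda_k$ and equality holds. So $\lambda_{k-1}=\lambda_k$ and $k-1$ is safe, provided $T_{k-1}\ge1$. By induction, all target wins in $[k]$ have weight $\lambda_k$, and the total weight is 1. Later weights are at most $\lambda_k$, so these target wins have $\pi_j=1$.

Finally, order the weights as $w^*_{(1)}\ge\dots\ge w^*_{(n)}\ge w^*_{(n+1)}=0$. The list $R_*$ consists of the $r$ heaviest hypotheses with probability $r(w^*_{(r)}-w^*_{(r+1)})$. Dividing by $r$ and summing over $r\ge m$ gives $w^*_{(m)}$.
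\end{proof}

\begin{lemma}\label{budget}
For every $x$,
\[
B_{R_*}(x)=\min\{\rho,\ D_n/(T_n+1)\}.
\]
If $D_n\ge1$, there is a decoy win $J$ such that $\pi_j(x^j)=1$ for decoy wins $j<J$, and $w_j^*(x^j)=0$ for decoy wins $j>J$.
\end{lemma}

\begin{proof}
If $D_n=0$, both sides vanish. Otherwise let $y$ be $x$ with its first decoy win flipped. In this proof $\lambda_k$ is computed from $y$, while $T_k$ and $D_k$ are computed from $x$. For a decoy win $j$ of $x$, the sequences $x^j$ and $y$ agree after $j$, and both have counts $T_k+1$ and $D_k-1$ at every $k\ge j$. They therefore share the value $\lambda_j$, and
\begin{equation}\label{flipw}
w_j^*(x^j)=\min\{\lambda_j,\ (\rho-(D_j-1)\lambda_j)^+\}.
\end{equation}
This is positive at the first decoy win. Let $J$ be the last decoy win at which it is positive. If $J$ is not the first, then $y_J=0$, so $\lambda_{J-1}=\lambda_J$ and $D_{J-1}\lambda_{J-1}<\rho$. That is, $J-1$ is safe for $y$. By Lemma \ref{safe}, each decoy win $j<J$ has $\lambda_j=\lambda_J$, and so is safe for $x^j$. This proves the second claim, and it gives
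\[
B_{R_*}(x)=(D_J-1)\lambda_J+\min\{\lambda_J,\ \rho-(D_J-1)\lambda_J\}=\min\{D_J\lambda_J,\ \rho\}.
\]

If $D_n/(T_n+1)\le\rho$, then $n$ is safe for $y$. All the $\lambda_k$ then equal $1/(T_n+1)$, and $J$ is the last decoy win, as required. Otherwise we must show that $D_J\lambda_J\ge\rho$. If this fails, the largest $k$ with $D_k\lambda_k<\rho$ satisfies $J\le k<n$, and $D_k\lambda_{k+1}<\rho$ by monotonicity. If $x_{k+1}=1$, this contradicts the choice of $k$. If $x_{k+1}=0$, it makes \eqref{flipw} positive at $k+1$, which contradicts the choice of $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
If $R_1\ne\emptyset$, then $K_1$ is safe because $\lambda_k\le1/T_k$. Hence $R_1\subseteq R_*$. The last $k$ with $w_k^*>0$, if there is one, has $\lambda_k=1/T_k$ and thus $D_k/T_k<\rho$. Hence $R_*\subseteq R_0$. Parts 2 and 3 follow from Lemmas \ref{flip}(a) and \ref{budget}.
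\end{proof}

\section{When No Procedure Is More Powerful}

We now compare SSS$^*$ with all valid procedures, in a model where decoy wins become more frequent down the ranking. Let $q:[0,1]\to[0,1-c]$ be nondecreasing and $v:[0,1]\to[0,1]$ nonincreasing. Put $\ell=q/(1-q)$ and
\[
\tau(s)=\int_0^s(1-q),\qquad Q(s)=\frac{1}{\tau(s)}\int_0^sq,\qquad V(s)=\int_0^sv(1-q).
\]

\begin{assumptions*}\
\begin{enumerate}
\item The labels are independent with $P(x_j=0)=q(s_j)$, where the nonrandom points $0=s_0\le s_1\le\dots\le s_n\le1$ satisfy
\[
|s_k-s_i-(k-i)/n|\le\sqrt{k-i}\,(\log n)^2/n\qquad(0\le i<k\le n).
\]
\item $Q(s_*)=\rho$ for some $s_*\in(0,1)$. The functions $q$ and $v$ are $C^2$ near $s_*$, with $q'(s_*)>0$ and $v(s_*)>0$.
\item With $\mu=V'(s_*)/Q'(s_*)$, the function $G=V-\mu Q$ has its unique maximum over $(0,1]$ at $s_*$, and $G(s_*)>0>G''(s_*)$.
\end{enumerate}
\end{assumptions*}

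The power of a procedure is
\[
\Pi(R)=E[U(R)],\qquad U(R)=\sum_{j\in R}v(s_j).
\]
With $v\equiv1$ this counts discoveries. In an independent two-groups model it counts true discoveries if $v(s_j)$ is the probability that a target win at $j$ is a false null. Since $Q(s_*)$ is a weighted average of $\ell$ over $[0,s_*]$, Assumption 2 implies $\ell(s_*)>\rho$. From $Q'=(1-q)(\ell-Q)/\tau$ we get
\[
\mu=\Gamma\tau(s_*),\qquad\text{where }\ \Gamma=\frac{v(s_*)}{\ell(s_*)-\rho}.
\]

Assumption 1 holds for $s_j=j/n$, as in \cite{lei}. By Bernstein's inequality it also holds for uniform order statistics, with probability $1-O(n^{-10})$. It thus covers i.i.d.\ pairs of continuous scores and labels, conditionally on the scores, as in \cite{xw}.

Assumption 3 says that the limiting curve of power against FDR lies below its tangent at $\alpha$. If the curve rises above that tangent, tossing a coin between two FDR levels gains order $n$ discoveries, for reasons unrelated to the +1. Given Assumption 2, it suffices that $q$ be convex with $q(0)=0$. Indeed, as functions of $r=\tau(s)$, $V$ is concave, while $\ell$ is convex with a positive second derivative near $\tau(s_*)$. The average $Q(r)=\int_0^1\ell(ru)\,du$ inherits both properties of $\ell$, and $G(0+)=0$.

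\begin{theorem}\label{ump}
Under Assumptions 1--3 there is a constant $C=C(\alpha,c,q,v)$ such that, for all $n\ge3$ and every valid procedure $R$,
\[
\Pi(R)\le\Pi(R_*)+C(\log n)^Cn^{-1/2}.
\]
Without Assumption 3, the bound holds for every valid $R$ whose size is within $n^{1/4}$ of $|R_1|$ with probability at least $1-n^{-2}$.
\end{theorem}

Both powers are of order $n$. The competitor may be designed using $q$, $v$ and the $s_j$, none of which SSS$^*$ uses.

To locate this optimum among the lists $R_t$, suppose as in \cite{rk} that $\rho=a/b$ with coprime positive integers $a,b$. Let $W\ge0$ be the all-time maximum of a random walk that starts at 0 and moves by $-b$ with probability $q(s_*)$, and by $+a$ otherwise. Its drift is negative because $\ell(s_*)>\rho$. Define
\[
f_i=P(W<i),\qquad \theta=\frac{\sum_{i=1}^b(1-i/b)f_i}{\sum_{i=1}^bf_i}.
\]

\begin{theorem}\label{gain}
Suppose Assumptions 1 and 2 hold and $\rho=a/b$. For every fixed $t$ with $bt\in\mathbb Z$,
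\[
\Pi(R_*)-\Pi(R_t)\longrightarrow(t-1+\theta)\,\Gamma\qquad\text{as }n\to\infty.
\]
Moreover, $\frac13(1-\frac1b)\le\theta\le\frac12(1-\frac1b)$.
\end{theorem}

\begin{corollary}\label{cor2}
Under Assumptions 1--3 with $\rho=a/b$, the +1 costs $\Pi(R_0)-\Pi(R_1)=\Gamma+o(1)$, and
\[
\sup_{R\text{ valid}}\Pi(R)=\Pi(R_1)+\theta\Gamma+o(1)=\Pi(R_0)-(1-\theta)\Gamma+o(1).
\]
\end{corollary}

\begin{proof}[Proof of Corollary]
By Theorems \ref{exact} and \ref{ump}, the supremum is $\Pi(R_*)+o(1)$. Apply Theorem \ref{gain} with $t=1$ and $t=0$.
\end{proof}

\begin{example}
If $c=1/2$ and $\alpha=1/b$, the walk rises in unit steps. Then $f_i=1-\eta^i$, where $\eta\in(0,1)$ solves $\eta^{-1}-1=\ell(s_*)(1-\eta^b)$. Take $\alpha=0.01$, $v\equiv1$ and $\ell(s_*)=0.05$, so that there is one decoy win per 20 target wins near the cutoff. Then $\Gamma=25$, $\eta^{-1}\approx1.0496$ and $\theta\approx0.42$. In the limit the +1 costs 25 discoveries, of which SSS$^*$ recovers about 10.5. Under Assumption 3, every valid procedure loses the other 14.5.
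\end{example}

\begin{proof}[Proof of Theorem \ref{ump}]
We use the competitor's validity at just one distribution, a slight tilt of the true one. The estimates we need are Lemmas \ref{typical} and \ref{point} of the supplementary. We write $\tO$ for a bound that holds up to a constant times a power of $\log n$, and we may assume $n$ is large.

Let $k_*=\lfloor ns_*\rfloor$. Lemma \ref{typical} gives an event $\cE$ with $P(\cE^c)=O(n^{-10})$ and a random multiplier
\begin{equation}\label{mult}
M=\exp\Big(m_0+\frac1n\sum_{j\le k_*}m_jx_j\Big),
\end{equation}
where the $m_j$ are nonrandom and uniformly bounded. It is chosen to track the realized rate of exchange between power and FDR at the cutoff of SSS+.

Under the law with density $M/E(M)$, the labels are still independent. Their odds are $\tilde\ell_j=\ell(s_j)e^{-m_j/n}$ for $j\le k_*$, and $\tilde\ell_j=\ell(s_j)$ otherwise. Since $q'(s_*)>0$ forces $q(s_*)<1-c$, all these odds are at most $(1-c)/c$. Write $\tilde\ell(R)$ for their average over $R$, and set
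\begin{equation}\label{phi}
\Phi(R)=U(R)-nM\big(\tilde\ell(R)-\rho\big).
\end{equation}
Lemma \ref{flip}(b), applied to the tilted law, shows that every procedure satisfies
\begin{equation}\label{dual}
\Pi(R)=E[\Phi(R)]-nE[M(\rho-B_R)],
\end{equation}
and that $\Pi(R)\le E[\Phi(R)]$ if $R$ is valid. On $\cE$ we have $D_n>\rho(T_n+1)$, so $B_{R_*}=\rho$ there by Lemma \ref{budget}. Hence
\begin{equation}\label{tight}
\Pi(R_*)=E[\Phi(R_*)]+O(n^{-9}).
\end{equation}

By Lemma \ref{point}, on $\cE$ we have $\Phi(R)\le\Phi(R_*)+\tO(n^{-1/2})$ for every set $R$ of target wins whose size is within $n^{1/4}$ of $|R_1|$. Under Assumption 3 this holds for every set of target wins. As $\Phi=O(n)$ everywhere, taking expectations proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gain}]
Lemma \ref{point}(a), \eqref{dual} and \eqref{tight} give
\[
\Pi(R_*)-\Pi(R_t)=nE[M(\rho-B_{R_t})]+o(1).
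\]
Since $B_{R_t}\le n$, the event $\cE^c$ contributes $o(1)$. Let $S_k=\rho T_k-D_k$. On $\cE$, let $K'<n$ be the last $k$ with $S_k\ge t-1-\rho$. Flipping a decoy win $j$ raises $S_k$ by $1+\rho$ for all $k\ge j$. Thus $j\in R_t(x^j)$ exactly when $j\le K'$, in which case that list has $T_{K'}+1$ elements. Therefore
\[
\rho-B_{R_t}=\rho-\frac{D_{K'}}{T_{K'}+1}=\frac{t-1+X/b}{T_{K'}+1},
\]
where $X=b(S_{K'}-t+1+\rho)\in\{0,\dots,b-1\}$ is the overshoot. By Lemma \ref{typical}, $nM/(T_{K'}+1)\to\mu/\tau(s_*)=\Gamma$ uniformly on $\cE$. By Lemma \ref{over}, $P(\cE,\,X=b-i)\to f_i/\sum_{j=1}^bf_j$. This proves the limit.

Since $f_i$ is nondecreasing, $\theta$ is at most the unweighted mean of $1-i/b$, which is $\frac12(1-\frac1b)$. Restarting the walk when it first reaches or exceeds $i$ shows that $f_{i+j}-f_i\le f_j$. Summing over $i,j\ge1$ with $i+j\le b$ yields $\sum_{i=1}^b(i-1)f_i\le2\sum_{i=1}^b(b-i)f_i$. Equivalently, $(b-1)\sum_if_i\le3\sum_i(b-i)f_i$, which is the lower bound.
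\end{proof}

\subsection{Removing the Randomization}

The supremum in Corollary \ref{cor2} is the same for nonrandomized procedures.

\begin{theorem}\label{det}
For all large $n$ there is a nonrandomized procedure $R_\dagger$, depending only on $n$, $\alpha$ and $c$, with the following properties. It has $\FDR\le\alpha$ whenever, given the false null labels, the true null labels are independent and each equals 1 with probability at most $c$. In every model satisfying Assumptions 1 and 2, $\Pi(R_\dagger)=\Pi(R_*)+O(1/n)$.
\end{theorem}

\begin{proof}
A true null whose label is fixed at 0 is never reported. By taking mixtures, it therefore suffices to control the FDR in $3^n$ configurations: each hypothesis is either a Bernoulli$(c)$ true null or a false null with a fixed label.

Let $R'$ be $R_*$, replaced by $\emptyset$ independently with probability $n^{-2}$, and also whenever $|R_*|<(\log n)^2/\alpha$. Then $\FDR(R')\le\alpha(1-n^{-2})$. For each $x\in\{0,1\}^n$, let $R_\dagger(x)$ be an independent draw of $R'$ given $x$. In a configuration with at most $(\log n)^2$ true nulls, the false discovery proportion of $R_\dagger$ never exceeds $\alpha$.

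In any other configuration, each $x$ has probability at most $\epsilon_n=(c\vee(1-c))^{(\log n)^2}$. The FDR of $R_\dagger$ and its $n$ inclusion probabilities $P(j\in R_\dagger)$ are weighted averages of independent $[0,1]$-valued draws, and their means are the corresponding quantities for $R'$. By Hoeffding's inequality, each is further than $\alpha n^{-2}$ from its mean with probability at most $2\exp(-2\alpha^2n^{-4}/\epsilon_n)=o(3^{-n}/n)$. Fix a realization with no such deviation in any of these configurations. It controls the FDR.

Under Assumptions 1 and 2, the law of $x$ is a mixture of basic configurations, which have order $n$ true nulls except with exponentially small probability. Hence $\Pi(R_\dagger)=\Pi(R')+O(1/n)$. Also $|R_*|$ is of order $n$ on $\cE$, so $\Pi(R')=\Pi(R_*)+O(1/n)$.
\end{proof}

\section{When the False Nulls Are Few}

If the number of false nulls stays bounded, the +1 can decide whether anything is reported. The next theorem shows that SSS$^*$ cannot be enlarged in this regime either. It needs none of Assumptions 1--3.

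\begin{theorem}\label{adm}
For each $n$, let $R^{(n)}$ be a valid procedure that always contains $R_*$. Fix a finite set of false nulls, with any distribution of their labels, and let the remaining labels be i.i.d.\ Bernoulli$(c)$ independently of these. Then $P(R^{(n)}\ne R_*)\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $P$ now denote the law of an infinite i.i.d.\ Bernoulli$(c)$ sequence. The laws in the statement have bounded densities with respect to $P$, so it suffices to work under $P$. The walk $S_k=\rho T_k-D_k$ has drift $(1-c)(\alpha-1)<0$, so $\nu=\max\{k\ge0:S_k\ge-1-\rho\}$ has exponential tails. The weights $w_j^*(x)$ and $w_j^*(x^i)$ vanish for $j>\nu$, and they do not depend on $n$ once $n>\nu$. Below, $w_j^*$ and $\pi_j$ denote these final values.

Let $\delta_j^n(x)$ be the weight of $j$ under $R^{(n)}$ minus its weight under $R_*$, both run on $n$ labels. Then
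\[
\Delta_n:=\sum_j\delta_j^n=P(R_*=\emptyset\ne R^{(n)}\mid x)\ge0.
\]
For a finite set $F$, put $x_F=\prod_{j\in F}x_j$. Validity and Corollary \ref{cor1}, in the basic configuration whose false nulls are $F$, give $E[x_F\sum_{j\notin F}\delta_j^n]\le o(1)$. Taking $F=\emptyset$ shows that $E\Delta_n\to0$. For general $F$ we get $\sum_{j\in F}E[x_F\delta_j^n]\ge-o(1)$.

We claim that each $\delta_j^n$ tends to 0 weakly in $L^2(P)$. By weak compactness and a diagonal argument, we may assume that $\delta_j^n\to\delta_j$ weakly for every $j$, and must show that $\delta_j=0$. Note that $\sum_{j\le m}\delta^n_j\le\Delta_n+1_{\nu>m}$. Note also that enlarging a list cannot raise the weight of a hypothesis that was surely reported. Passing to the limit, almost surely
\begin{equation}\label{lim}
\delta_j=x_j\delta_j,\quad \delta_j\ge-w_j^*,\quad
\sum_{j\le m}\delta_j\le1_{\nu>m},\quad \delta_j\le0\text{ on }\{\pi_j=1\}.
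\end{equation}
In particular, $\sum_j\delta_j\le0$ and $\sum_j|\delta_j|\le2$. Also $\beta_F:=\sum_{j\in F}E[x_F\delta_j]\ge0$. For fixed $r\ge1$, as $m\to\infty$,
\[
\sum_{F\subseteq[m],\,|F|=r}\beta_F
=E\Big[1_{T_m\ge1}\binom{T_m-1}{r-1}\sum_{j\le m}\delta_j\Big]\le m^rP(\nu>m)\longrightarrow0.
\]
So every $\beta_F$ is 0. Singletons give $E\delta_j=0$, and hence $\sum_j\delta_j=0$ almost surely.

Let $h(x)=\sum_{j:x_j=0}\delta_j(x^j)$. Flipping labels as in \eqref{flipeq} shows that this series converges absolutely in $L^1$ and that
\[
E[x_Fh]=\tfrac{1-c}{c}E\Big[x_F\sum_{j\notin F}\delta_j\Big]=-\tfrac{1-c}{c}\beta_F=0.
\]
The $x_F$ span all functions of finitely many labels, so $h=0$ almost surely. Now take $J$ from Lemma \ref{budget}, with any $n>\nu$. By \eqref{lim}, $\delta_j(x^j)\le0$ for decoy wins $j<J$, and $\delta_j(x^j)\ge0$ for decoy wins $j>J$. All terms of
\[
\sum_{j:\,x_j=0}\Big(\frac1J-\frac1j\Big)\delta_j(x^j)
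\]
are therefore nonnegative. Its expectation is $E[h/J]-\frac{1-c}{c}\sum_jE[\delta_j]/j=0$. Thus $\delta_j(x^j)=0$ at all decoy wins $j\ne J$, and also at $J$ because $h=0$. Since $\delta_j(x^j)$ does not depend on $x_j$, the claim follows.

Finally, let $i=i(x)$ be the first index that maximizes $w_i^*$. For $n>\nu$, a nonempty $R_*$ contains $i$ and has at most $\nu$ elements. Hence, on $\{\nu<n\}$,
\[
(\nu+1)^{-2}P(\emptyset\ne R_*\ne R^{(n)}\mid x)\le\Delta_n-\delta^n_{i}.
\]
The right side has expectation tending to 0, by the claim and because $|\delta_j^n|\le1$. As $\nu$ is finite and $E\Delta_n\to0$, the theorem follows.
\end{proof}

\section{Discussion}

At the usual TDC levels, Rajchert and Keich showed that the constant 1 cannot usefully be lowered. Corollary \ref{cor2} shows that the best valid procedure nevertheless performs as if the constant were $1-\theta$, which is between about $1/2$ and $2/3$. The two results fit together through the overshoot $X$. A fixed constant must guard against arrangements of the nulls that make the overshoot vanish, whereas SSS$^*$ spends whatever overshoot occurs.

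The gain $\theta\Gamma$ stays bounded as $n$ grows, as does the entire cost of the +1. It is of order $1/\alpha$ when $\ell(s_*)$ is comparable to $\rho$. Theorem \ref{exact} holds for every $n$, while our optimality results are asymptotic. They concern procedures that use only the labels and the ranking scores. Methods that use further structure, such as calibrated knockoffs in the Gaussian linear model \cite{luo}, are outside their scope.

Two practical questions remain. The hypotheses that SSS$^*$ adds to $R_1$ need not be the highest-ranked ones in $R_0\setminus R_1$, and we do not know whether a score cutoff can attain the optimum. Also, Theorem \ref{det} is only an existence result, and its procedure need not contain $R_1$. An efficient nonrandomized optimal procedure that contains $R_1$ would be preferable.

\newpage
\section*{Supplementary}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
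\hline
\textbf{Notation} & \textbf{Definition}\\
$K$, $k_*$, $q_*$ & $K_1$, $\lfloor ns_*\rfloor$, $q(s_*)$\\
$\cT_k$ & The set of target wins in $[k]$, so that $R_1=\cT_K$\\
$S_k$ & $\rho T_k-D_k=(1+\rho)T_k-k$\\
$L_k$ & $\sum_{j\le k}\ell(s_j)x_j$\\
$z_k$, $z(s)$ & $(s_k,\,T_k/n,\,L_k/n)$ and $(s,\,\tau(s),\,\int_0^sq)$\\
$\zeta_k$ & $z_k-z(k/n)$, with second coordinate $\zeta_{k,2}$\\
$\psi(s,y,l)$ & $v(s)y/(\ell(s)-l/y)$\\
$\kappa$ & $(1-q_*)(\ell(s_*)-\rho)>0$\\
\hline
\end{tabular}
\caption{Notation for the lemmas below}
\end{table}

\section*{Lemmas used in proving Theorems \ref{ump} and \ref{gain}}

Assumptions 1 and 2 hold throughout, and $n$ is large. Implied constants depend only on $\alpha,c,q,v$, and on $t$ where it appears. The function $\psi$ is positive and $C^2$ near $z(s_*)$, and $\psi(z(s))=V'(s)/Q'(s)$ near $s_*$.

\begin{lemma}\label{typical}
There are an event $\cE$ with $P(\cE^c)=O(n^{-10})$ and a variable $M$ of the form \eqref{mult} such that, on $\cE$:
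\begin{enumerate}[(a)]
\item $\zeta_k=\tO(n^{-1/2})$ and $U(\cT_k)=nV(k/n)+\tO(\sqrt n)$ for all $k$. If $i/n$ and $k/n$ lie in a small fixed neighborhood of $s_*$, then $\zeta_k-\zeta_i=\tO(\sqrt{|k-i|}/n)$.
\item For each fixed real $t$, $K_t$ is the last $k$ with $S_k\ge t$, and $K_t=K+\tO(1)$. Also $K=k_*+\tO(\sqrt n)$ and $D_n>\rho(T_n+1)$.
\item $M=\psi(z_K)+\tO(n^{-3/4})=\mu+\tO(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE$ be the event that
\[
\Big|\sum_{i<j\le k}g(s_j)(x_j-Ex_j)\Big|\le\sqrt{k-i}\,\log n
\quad\text{for all }0\le i<k\le n\text{ and }g\in\{1,\ell,v\}.
\]
Hoeffding's inequality and a union bound give $P(\cE^c)=O(n^{-10})$.

The corresponding mean functions $1-q$, $q$ and $v(1-q)$ are bounded and monotone, and $s_j=j/n+\tO(n^{-1/2})$. So the sum of each over $s_1,\dots,s_k$ is $n$ times its integral over $[0,k/n]$, up to $\tO(\sqrt n)$. Near $s_*$ these functions are Lipschitz, so over $i<j\le k$ the error is $\tO((k-i)n^{-1/2})=\tO(\sqrt{k-i})$. With Assumption 1 this proves (a).

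Next, $S_k/n=\sigma(k/n)+(1+\rho)\zeta_{k,2}$, where $\sigma(s)=(1+\rho)\tau(s)-s$ is concave, $\sigma(s_*)=0$ and $\sigma'(s_*)=-\kappa$. Hence $S_n<-\rho$, and the last $k$ with $S_k\ge t$ is $k_*+\tO(\sqrt n)$. From that index on $T_k\ge1$, so it equals $K_t$, and $t\le S_{K_t}<t+1$. For $i$ and $k$ within $\tO(\sqrt n)$ of $k_*$, part (a) gives
\[
S_k-S_i=-\kappa(k-i)+\tO(\sqrt{|k-i|}).
\]
Taking $(i,k)=(K,K_t)$ completes (b). Taking $(i,k)=(k_*,K)$ gives
\[
K/n-s_*=(1+\rho)\zeta_{k_*,2}/\kappa+\tO(n^{-3/4}).
\]
Using (a) once more,
\[
z_K=z(s_*)+Z+\tO(n^{-3/4}),\qquad
Z=\zeta_{k_*}+\frac{1+\rho}{\kappa}\,\zeta_{k_*,2}\,z'(s_*).
\]
The vector $Z$ is affine in $x_1,\dots,x_{k_*}$, with a bounded constant term and coefficients $O(1/n)$. So
\[
M=\mu\exp\{\nabla\log\psi(z(s_*))\cdot Z\}
\]
has the form \eqref{mult}. On $\cE$ we have $Z=\tO(n^{-1/2})$, and Taylor's theorem for $\log\psi$ gives (c).
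\end{proof}

\begin{lemma}\label{point}
On $\cE$, the function $\Phi$ of \eqref{phi} satisfies:
\begin{enumerate}[(a)]
\item $\Phi(R_*)$ and, for fixed $t$, $\Phi(R_t)$ both equal $\Phi(R_1)+\tO(n^{-3/4})$.
\item $\Phi(R)\le\Phi(R_1)+\tO(n^{-1/2})$ for every set $R$ of target wins whose size is within $n^{1/4}$ of $|R_1|$.
\item Under Assumption 3, the bound in (b) holds for every set of target wins.
\end{enumerate}
\end{lemma}

\begin{proof}
We use throughout that $M=O(1)$ and $\tilde\ell_j=\ell(s_j)+O(1/n)$. Adding a new element $j$ to a nonempty set $R$ changes $\Phi$ by
\begin{equation}\label{add}
v(s_j)-nM\,\frac{\tilde\ell_j-\tilde\ell(R\cup\{j\})}{|R|}.
\end{equation}
By Theorem \ref{exact} and Lemma \ref{typical}(b), the sets in (a) differ from $R_1$ only at indices within $\tO(1)$ of $K$. For each of these $\tO(1)$ changes, \eqref{add} equals $v(s_K)(1-M/\psi(z_K))+\tO(1/n)=\tO(n^{-3/4})$. This proves (a).

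We next compare initial segments. For a target win $k$ with $|k-K|\le n^{4/5}$, \eqref{add} gives
\[
\Phi(\cT_k)-\Phi(\cT_{k-1})=v(s_k)\big(1-M/\psi(z_k)\big)+O(1/n).
\]
By Lemma \ref{typical}(a), uniformly in this range,
\[
\psi(z_k)-\psi(z_K)=\big((V'/Q')'(s_*)+o(1)\big)\frac{k-K}{n}+\tO\Big(\frac{\sqrt{|k-K|}}{n}\Big).
\]
The last term is at most $|k-K|/(n\log n)+\tO(1/n)$. Moreover, $(V'/Q')'(s_*)=G''(s_*)/Q'(s_*)$ and $\mu Q'(s_*)=v(s_*)(1-q_*)$. With Lemma \ref{typical}(c) we obtain
\[
\Phi(\cT_k)-\Phi(\cT_{k-1})=\Big(\frac{G''(s_*)}{1-q_*}+o(1)\Big)\frac{k-K}{n}+\tO(n^{-3/4}).
\]
At decoy wins the increment is 0. Summing,
\begin{equation}\label{prefix}
\Phi(\cT_k)\le\Phi(\cT_K)+\tO(n^{-1/2})
\end{equation}
whenever $|k-K|=\tO(n^{1/4})$. If $G''(s_*)<0$, then outside such a window the increments are nonnegative to the left of $K$ and nonpositive to its right. In that case \eqref{prefix} holds for all $|k-K|\le n^{4/5}$.

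We now compare an initial segment with other sets of its size. Let $|k-K|\le n^{4/5}$, and let $R$ maximize $\Phi$ among sets of $T_k$ target wins. If $R\ne\cT_k$, put $i=\min(\cT_k\setminus R)$ and $j=\max R$, so that $i\le k<j$. Exchanging $j$ for $i$ cannot increase $\Phi$, and $v(s_i)\ge v(s_j)$. Hence $\tilde\ell_j\le\tilde\ell_i$, so $\ell(s_j)-\ell(s_i)=O(1/n)$. As $\ell$ is monotone with $\ell'(s_*)>0$, and $s_i\le s_k\le s_j$, this forces $s_j-s_i=O(1/n)$. By Assumption 1, $j-i=\tO(1)$. Thus $R$ arises from $\cT_k$ by $\tO(1)$ exchanges inside $[i,j]$, each of which changes $\Phi$ by $O(1/n)$. So every set $R$ of $T_k$ target wins satisfies
\begin{equation}\label{swap}
\Phi(R)\le\Phi(\cT_k)+\tO(1/n).
\end{equation}
By Lemma \ref{typical}(a), $|T_k-T_K|\le n^{1/4}$ implies $|k-K|=\tO(n^{1/4})$. So \eqref{prefix} and \eqref{swap} prove (b).

For (c), let $R$ maximize $\Phi$ over all sets of target wins, and choose $k\ge0$ with $T_k=|R|$. By \eqref{prefix} and \eqref{swap}, it is enough to show that $|k-K|\le n^{4/5}$. Put $\Psi_k=U(\cT_k)-nML_k/(T_k\vee1)$. Monotonicity of $v$ and $\ell$ gives $\Phi(R)\le\Psi_k+nM\rho+O(1)$, while $\Phi(\cT_K)=\Psi_K+nM\rho+O(1)$. Therefore
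\[
\Psi_k\ge\Psi_K-O(1)=nG(s_*)-\tO(\sqrt n).
\]
Since $\Psi_k\le k$, we have $k\ge nG(s_*)/2$. In that range Lemma \ref{typical} gives $\Psi_k=nG(k/n)+\tO(\sqrt n)$, so $G(k/n)\ge G(s_*)-\tO(n^{-1/2})$. By Assumption 3, $|k/n-s_*|=\tO(n^{-1/4})$. Hence $|k-K|=\tO(n^{3/4})$.
\end{proof}

\begin{lemma}\label{over}
Suppose $\rho=a/b$ in lowest terms, and let $Y_k=bS_k=ak-(a+b)D_k$. Fix $m\in\mathbb Z$ and let $K'$ be the last $k\le n$ with $Y_k\ge m$, or 0 if there is none. Then, for $1\le i\le b$,
\[
P(Y_{K'}=m+b-i)\longrightarrow f_i\Big/\sum_{j=1}^bf_j.
\]
\end{lemma}

\begin{proof}
Let $I=\{k:|k-k_*|\le n^{2/3}\}$. By Lemma \ref{typical}(b), $P(K'\in I)\to1$. So the $b$ probabilities sum to $1-o(1)$, and by independence the $i$th one is
\[
\sum_{k\in I}P(Y_k=m+b-i)\,P(Y_j-Y_k<i-b\text{ for all }k<j\le n)+o(1).
\]
The second factor tends to $q_*f_i$, uniformly over $k\in I$. To see this, note that the first step must be $-b$, after which the walk must never rise by $i$ or more. For fixed $r$, the first $r$ steps converge in law to those of the walk defining $W$. All steps after $k$ have mean at most $-b\kappa/2$, because $q$ is monotone. By Hoeffding's inequality, the chance that $Y_j-Y_k\ge-b$ for some $j\ge k+r$ is therefore uniformly small when $r$ is large.

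Let $g_n(y)=\sum_{k\in I}P(Y_k=y)$. As $f_i>0$, it remains to show that $g_n(y+1)-g_n(y)\to0$ for each fixed integer $y$. For $k\in I$, the variance of $D_k$ is of order $n$, and its characteristic function at $u$ has modulus at most $\exp\{-2\operatorname{Var}(D_k)\sin^2(u/2)\}$. Fourier inversion gives, uniformly in $d$,
\[
P(D_k=d)=O(n^{-1/2}),\qquad P(D_k=d)-P(D_k=d-1)=O(1/n).
\]
Since $\gcd(a,a+b)=1$, there are integers $k_0\ge1$ and $d_0$ with $ak_0-(a+b)d_0=1$. Put $d=(ak-y)/(a+b)$. Then $Y_k=y$ means $D_k=d$, and $Y_{k+k_0}=y+1$ means $D_{k+k_0}=d+d_0$. If $d$ is not an integer, both events are empty. Otherwise the probability of the second is an average of $P(D_k=d')$ over $d'=d+O(1)$, so the two probabilities differ by $O(1/n)$. Summing over $I$, and allowing for $O(1)$ terms at its ends, gives $g_n(y+1)-g_n(y)=O(n^{-1/3})$.
\end{proof}

\end{document}
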